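# Significance Testing after Learning from the Same Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Many tests of whether a group of covariates influences a regression function are quadratic forms in the residuals. We show that the matrix of the form can be learned from the responses being tested, with no sample splitting, randomization or change of critical value. Conditionally on what was learned, the standardized form is asymptotically standard normal whenever its operator norm times the complexity of the learning rule tends to zero. This holds for every rule with convex decision regions under smooth sub-Gaussian errors, and for every rule that adaptively compares sample sums under arbitrary sub-Gaussian errors. The errors may be heteroscedastic, and the learned quantity need not converge. For the ANOVA-type test with windows of size $p$, the condition is that the complexity be $o(\sqrt{n/p})$, and this order is sharp. For fixed $p$, the residuals may therefore be ordered by a lasso, stepwise, tree or supervised principal component fit using $k$ of $s$ covariates, provided $k\log(ns)=o(\sqrt n)$. Local power and false discovery rate control for group selection are also derived.

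**Keywords:** Nonparametric regression; Lack-of-fit tests; Quadratic forms; Post-selection inference; Dimension reduction.

## 1 Introduction

Regression data often contain groups of covariates that are too large for local smoothing. A common response is to reduce such a group to an informative summary before testing its significance, and the responses are the natural guide to this reduction. They are then used twice, and a null distribution derived for a fixed summary may no longer apply. This paper asks how much supervision a nonparametric test can absorb before that happens.

The question is raised by the ANOVA-type test of Zambom and Akritas (2012b), which builds on Wang, Akritas and Van Keilegom (2008) and Zambom and Akritas (2012a). The test sorts the residuals along a supervised principal component and compares neighbors. It is justified by a normal approximation that is uniform over non-random directions. Such uniformity does not cover a direction chosen from the responses, and Section 2.3 shows that normality can fail for the selection rule they define. We prove that their idea is nevertheless correct for a wide range of standard regression procedures, and for quadratic-form tests in general.

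Existing methods avoid the double use of the data or correct for it. Lavergne and Patilea (2008) penalize the search so that a prespecified direction is chosen under the null hypothesis. Zhu and Zhu (2018) rely on estimated directions that converge. Lundborg, Kim, Shah and Samworth (2024) split the sample, Chen and Lei (2026) cross-fit a stable learner, and Perry, Panigrahi and Witten (2026) add noise. Selective inference replaces the null distribution by a truncated one; see Lee, Sun, Sun and Taylor (2016) and Kübler, Jitkrittum, Schölkopf and Muandet (2020). The high-dimensional group test of Liu, Zhou and Xu (2026) leaves inference after screening open. Finally, the information bounds of Dwork et al. (2015) and Russo and Zou (2016) apply to arbitrary selection rules. For a rule of entropy $\kappa$ they allow a bias of order $\sqrt\kappa$ standard deviations, so they do not preserve the level even for a single bit.

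The first part of this paper proves a central limit theorem for a quadratic form whose matrix is selected from the data. If the standardized matrix has operator norm at most $\rho$ and the rule has complexity $\kappa$, the only growth condition is $\rho(1+\kappa)\to0$. The second part applies the theorem to group variable selection.

The closest mathematical precedents come from outside statistics. De, Nadimpalli and Servedio (2023) bound the covariance between the indicator of a polytope and the squared norm of a Gaussian vector by the logarithm of the number of facets. Chakrabarti and Regev (2012) show that the inner product cannot concentrate on a large product set. Our proof for convex rules conditions on a noisy observation, as in Eldan (2020). It also uses the variance bounds of Brascamp and Lieb (1976) and Helffer and Sjöstrand (1994). Near equality in such a bound gives an approximate integration by parts, as in Courtade and Fathi (2020). The main new step is Lemma A.2, which shows that conditioning on a cell of a convex partition leaves the covariance diagonal up to a controlled error in trace norm.

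Section 2 defines the rules and the test, states the limit theorems, and shows that the threshold is sharp. Section 3 treats group selection. Proofs are in the Appendix.

## 2 Model Checking with a Learned Statistic

### 2.1 The Hypothesis, the Learning Rules and the Test Statistic

Let $Y_i=m(\mathbf X_i,\mathbf Z_i)+\xi_i$, $i=1,\dots,n$, where $\mathbf X_i$ and $\mathbf Z_i$ have dimensions $r$ and $s$. The hypothesis of interest is
$$H_0:\ m(\mathbf x,\mathbf z)=m_1(\mathbf x).$$
Except in Section 2.3, the covariates are treated as fixed. Write $Y$, $\mathbf m$ and $\xi$ for the vectors of responses, means and errors. The Euclidean norm is $|\cdot|$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_*$. For a constant $K\ge1$, consider two assumptions.

**(A1)** The $\xi_i$ are independent and centered, $\sigma_i^2=E\xi_i^2\ge1/K$, and $E\exp(\xi_i^2/K)\le2$.

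**(A2)** Each $\xi_i$ has a density $e^{-V_i}$ with $V_i\in C^2(\mathbb R)$, $|V_i''|\le K$, and $V_i'(u)/u\ge1/K$ for $|u|\ge K$.

Assumption (A1) allows binary responses. Assumption (A2) requires neither symmetry nor log-concavity. It holds, for example, for a centered finite normal mixture multiplied by scales bounded away from zero and infinity.

A *rule* is a measurable function $F=F(Y)$ with countably many values. It may depend on the covariates in any way. Its entropy is $H(F)=-\sum_fP(F=f)\log P(F=f)$. We consider two classes.

* $F$ is a **convex rule** if every set $\{y\in\mathbb R^n:F(y)=f\}$ is convex. Its complexity is $\kappa=H(F)$.
* $F$ is a **comparison rule** if it lists the answers to questions of the form "is $\sum_i\phi_i(Y_i)>0$?". The $\phi_i$ are arbitrary measurable real functions. Each question, and the decision to stop, may depend on earlier answers. The complexity $\kappa$ is the expected number of questions.

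In both cases $H(F)\le\kappa$. Call $F$ *admissible* if it is a comparison rule and (A1) holds, or a convex rule and (A1)–(A2) hold. Rules of the same class can be run in succession without leaving the class. The test may use any function of $F$.

**Example 1.** Minimize $\sum_i\{\psi(f_i)-Y_if_i\}+\mathrm{pen}(f)$ over any finite set $\mathcal F\subset\mathbb R^n$, breaking ties in a fixed order. This includes penalized least squares. Differences of the criterion are affine in $Y$, so the rule is convex, with $\kappa\le\log|\mathcal F|$.

**Example 2.** Record the $k$ coordinates of $\mathbf Z$ having the largest absolute correlations with $Y$, together with the signs. This rule is convex, with $\kappa\le k\log(2s)$. It determines the supervised principal component of Bair, Hastie, Paul and Tibshirani (2006).

**Example 3.** Run $k$ steps of forward selection, or grow a least squares tree with $k$ splits. Record each choice and the sign of the winning contrast. The resulting regions are convex, and on each of them the fitted vector is affine in $Y$ with rank at most $k+1$. Now also record the ordering of the fitted values. This cuts each region by $\binom n2$ hyperplanes into at most $n^{2(k+1)}$ convex pieces. The exact ordering is thus determined by a convex rule with $\kappa=O(k\log(ns))$. The same holds for the lasso with a fixed penalty and covariates in general position, whose sign regions are convex (Lee et al., 2016). There $k$ is one plus the expected number of active variables.

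**Example 4.** A sample sum can be located among $2^b$ given intervals with $b$ comparisons. So any algorithm that uses $k$ adaptively chosen sample sums, each to $b$ binary digits, is determined by a comparison rule with $\kappa\le kb$. This covers finite-precision sliced inverse regression, and gradient or Newton iterations for any additive loss.

In Examples 1–3, $Y$ may be replaced by the residuals from a fixed linear smoother.

Now let $F$ determine an ordering of the observations and an $n\times n$ smoothing matrix $W$ for the null model. Put $\hat\xi=(I-W)Y$. For $p\ge2$, treat the $n'=n-p+1$ windows of $p$ consecutive residuals as the cells of a one-way layout, with mean squares $MST$ and $MSE$. Let $c_{ij}$ be the number of windows containing both $i$ and $j$. Set $A_{ij}=c_{ij}/(p-1)$ for $i\ne j$, and $A_{ii}=0$. The test rejects for large values of
$$z=\frac{n'(MST-MSE)}{\sqrt{\hat v_n}},\qquad \hat v_n=2\sum_{i,j}A_{ij}^2\hat\xi_i^2\hat\xi_j^2. \tag{1}$$
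The numerator is that of Zambom and Akritas (2012b). The variance estimator is of the type used by Zheng (1996).

### 2.2 Asymptotic distribution

The main result concerns general quadratic forms.

**Theorem 2.1.** *Let $F$ be admissible with complexity $\kappa$. For each value $f$, let $G_f$ be a symmetric matrix with zero diagonal such that*
$$2\sum_{i,j}(G_f)_{ij}^2\sigma_i^2\sigma_j^2=1,\qquad\|G_f\|\le\rho .$$
*Then $T=\xi^TG_F\xi$ satisfies, for $|t|\le t_0$,*
$$E\left|E(e^{\mathrm itT}\mid F)-e^{-t^2/2}\right|\le C\{\rho(1+\kappa)\}^{1/3},$$
*where $C$ depends only on $K$ and $t_0$.*

For constant $F$ this gives the classical limit theorem for quadratic forms under the condition $\rho\to0$ (de Jong, 1987). In general, $T$ is asymptotically normal conditionally on $F$, and the map $f\mapsto G_f$ is otherwise unrestricted.

To apply this to (1), let $M$ be the symmetric matrix with $n'(MST-MSE)=\hat\xi^TM\hat\xi$. Define
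$$\rho_n=\sqrt{p/n},\qquad\delta=(I-W)\mathbf m,\qquad v_n=2\sum_{i,j}A_{ij}^2\sigma_i^2\sigma_j^2,\qquad b_n=\frac{\delta^TM\delta}{\sqrt{v_n}},$$
and measure the degrees of freedom of the smoother by
$$\nu(W)=\|W\|_{HS}^2+\min\{\|W\|_*,\ n\max_{i,j}|W_{ij}|\}.$$

**Theorem 2.2.** *Let $F$ be admissible, and suppose that*
$$\rho_n(1+\kappa)\to0,\qquad\|W\|=O_p(1),\qquad\rho_n\nu(W)\stackrel p\to0. \tag{2}$$

*(a) If $\rho_n|\delta|^2\stackrel p\to0$, then $\sup_t|P(z\le t\mid F)-\Phi(t)|\stackrel p\to0$.*

*(b) If $\rho_n|\delta|^2=O_p(1)$ and $\sum_i\delta_i^4=o_p(n)$, the same holds for $z-b_n$.*

*(c) Suppose, in addition to the conditions of (b), that the ordering sorts a vector $u$ with $\rho_n|u-\delta|^2\stackrel p\to0$, and that $p\rho_n\max_i\delta_i^2\stackrel p\to0$. Then*
$$b_n=p\sum_i(\delta_i-\bar\delta)^2/\sqrt{v_n}+o_p(1).$$

Part (a) gives the null distribution. Consider a local polynomial smoother of order $q$ with bandwidth $\lambda$, satisfying the usual bounds: weights $O(1/(n\lambda^r))$, with $O(n\lambda^r)$ nonzero entries in each row and column, and bias $O(\lambda^{q+1})$ under $H_0$. Then $\|W\|=O(1)$, $\nu(W)=O(\lambda^{-r})$ and $|\delta|^2=O(n\lambda^{2(q+1)})$. For fixed $p$ it suffices that $n\lambda^{2r}\to\infty$ and $n\lambda^{4(q+1)}\to0$. Supervision therefore adds nothing to the bandwidth conditions of Zambom and Akritas (2012b).

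Parts (b) and (c) describe local alternatives. In Example 3, a fit with squared error $O_p(k\log(ns))$ meets the requirement on $u$ as soon as $\rho_nk\log(ns)\to0$. With constant error variance, the test then has the same local power as if all $n$ observations had been ordered by the unknown signal $\delta$.

### 2.3 Sharpness of the conditions

The condition $\rho_n\kappa\to0$ cannot be relaxed for either class of rules, even for a linear index and normal errors.

**Theorem 2.3.** *Let $Y_i\sim N(0,1)$ and $\mathbf Z_i\sim N(0,I_s)$ be mutually independent, and let $W=0$. Order the observations by $\mathbf Z_i^T\mathbf C$, where $C_j=\mathrm{sign}(\sum_iY_iZ_{ij})$. The rule $F=\mathbf C$ is both a convex rule and a comparison rule, of complexity at most $s$. If $p\log n/n\to0$ and $s\rho_n\to\gamma\in(0,\infty)$, then*
$$z-\frac{2\gamma}{\pi}\sqrt{\frac{3(p-1)}{2(2p-1)}}\ \stackrel d\to\ N(0,1).$$

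**Remark.** Small entropy alone does not suffice. Fix $p$ and $s$, let $\mathbf Z$ be uniform on $[0,1]^s$, and let $Y$ be standard normal and independent of the covariates. Let $z_j$ be the statistic for the ordering by the $j$th coordinate. Two independent orderings share only $O_p(1)$ pairs of neighbors. Applying Theorem 2.1 with constant $F$ to linear combinations shows that $z_1,\dots,z_s$ are asymptotically independent standard normal variables. Choosing the larger of $z_1$ and $z_2$ uses one bit and destroys normality.

The rule defined by Zambom and Akritas (2012b) is of this kind, since it retains the coordinates whose marginal ANOVA p-values are below $\theta$. If exactly one is retained, the final statistic is its marginal statistic. The limiting size at nominal level $\theta$ is thus at least $s\theta(1-\theta)^{s-1}$, which exceeds $0.31$ for $s=10$ and $\theta=0.05$. This calculation does not apply to the variant in their simulations, which always retains at least two coordinates. Screening by correlations, as in Example 2, is valid by Theorem 2.2.

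## 3 Group Variable Selection

Suppose the covariates form $d$ groups, with $d$ fixed. Let $H_0^\ell$ state that $m$ does not depend on group $\ell$. One admissible rule $F$ may determine the groups themselves and, for each group, an ordering and a smoother $W_\ell$. In particular, $W_\ell$ may smooth over estimated indices of the remaining covariates. The procedure is as follows.

1. Compute $F$ from the whole sample.
2. From the same sample, compute $z_\ell$ as in (1) and $\pi_\ell=1-\Phi(z_\ell)$, for $\ell=1,\dots,d$.
3. Following Benjamini and Yekutieli (2001), put $\alpha'=\alpha/\sum_{j\le d}j^{-1}$. Select the groups with the $k$ smallest p-values, where $k=\max\{\ell:\pi_{(\ell)}\le\ell\alpha'/d\}$, or none if this set is empty.

Let $\mathcal N$ be the set of true hypotheses, which may depend on $F$. Let FDP be the proportion of selected groups that lie in $\mathcal N$, with $0/0=0$.

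**Corollary 3.1.** *Suppose that $\rho_n(1+\kappa)\to0$, $\max_{\ell\in\mathcal N}\|W_\ell\|=O_p(1)$, and*
$$\rho_n\max_{\ell\in\mathcal N}\{\nu(W_\ell)+|(I-W_\ell)\mathbf m|^2\}\stackrel p\to0 .$$
*Then $E(\mathrm{FDP}\mid F)\le\alpha|\mathcal N|/d+o_p(1)$, and hence $\limsup E(\mathrm{FDP})\le\alpha$.*

**Remark.** The corollary concerns a single pass. Backward elimination feeds ANOVA p-values into later tests and is not covered. We also leave open whether Theorem 2.1 holds for all convex rules when the errors are discrete.

## A Appendix

Values $f$ of probability zero are discarded. Put $h_f=-\log P(F=f)$, so that $Eh_F\le\kappa$. Given $F=f$, any random vector has density at most $e^{h_f}$ with respect to its unconditional law. This is how Lemma A.1 is applied to selected quantities. The constant $C$ may change from line to line, and $g$ denotes a standard normal vector.

**Proof of Theorem 2.1.** We may assume $\eta:=\rho(1+\kappa)\le1$. Note that $\|G_f\|_{HS}\le C$. We use the differential equation method of Tikhomirov (1980). For an integrable $S$, the function $\chi(t)=E[1_{F=f}e^{\mathrm itS}]$ satisfies $\chi'+t\chi=\mathrm iE[1_{F=f}(S-\mathrm it)e^{\mathrm itS}]$. Solving this equation and summing over $f$ gives
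$$E\left|E(e^{\mathrm itS}\mid F)-e^{-t^2/2}\right|\le t_0\sup_{|u|\le t_0}\sum_f\left|E[1_{F=f}(S-\mathrm iu)e^{\mathrm iuS}]\right|. \tag{3}$$

*Convex rules, Step 1: an auxiliary observation.* Let $\epsilon=\eta^{1/3}/\sqrt{2K}$ and $x=\xi+\epsilon g$, with $g$ independent of $\xi$. The vector $x$ is used only in the proof. Given $x$, the coordinates of $(\xi-x)/\epsilon$ are independent, with densities proportional to $\exp\{-w^2/2-V_i(x_i+\epsilon w)\}$. Since $K\epsilon^2\le1/2$, Lemma A.2 applies to them. Define
$$y=E(\xi\mid x),\qquad\omega_f=P(F=f\mid x),\qquad a_f=E(\xi\mid x,F=f)-y .$$
Each $y_i$ is a function of $x_i$ alone. The $y_i$ are independent and centered, and are sub-Gaussian by Jensen's inequality. Lemma A.1 gives
$$E|G_Fy|^2+E|G_F\xi|^2\le C. \tag{4}$$

With $\Gamma_f$ from Lemma A.2, put $R_f=a_fa_f^T-\epsilon^2\Gamma_f$. Off the diagonal, $R_f$ agrees with $E\{(\xi-y)(\xi-y)^T\mid x,F=f\}$. Since conditioning reduces entropy on average,
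$$E(|a_F|^2+\|R_F\|_*)\le C\epsilon^2(1+\kappa). \tag{5}$$

The law of $\xi$ given $x$ is an exponential family with parameter $x/\epsilon^2$. Differentiating in $x$ yields
$$\nabla\omega_f=\epsilon^{-2}\omega_fa_f,\qquad\partial_i\partial_j\omega_f=\epsilon^{-4}\omega_f(R_f)_{ij}\quad(i\ne j). \tag{6}$$
The Jacobians of $y$ and $y+a_f$ are $\epsilon^{-2}\mathrm{Cov}(\xi\mid x)$ and $\epsilon^{-2}\mathrm{Cov}(\xi\mid x,F=f)$. By Lemma A.2(a), both lie between $0$ and $2I$. Hence $0\le y_i'\le2$ and $\|\nabla a_f\|\le2$. In particular, all functions integrated by parts below have polynomial growth.

The Stein kernel $\tau_i^0(u)=e^{V_i(u)}\int_u^\infty te^{-V_i(t)}dt$ lies in $[0,C]$. Indeed, it is nonnegative because $E\xi_i=0$. For $u\ge K$ it is at most $K$, since $t\le KV_i'(t)$ there, and the case $u\le-K$ is symmetric. On $[-K,K]$ the function $V_i'$ has a zero, so $V_i$ has bounded oscillation, which gives the remaining case. With $\beta_i(x_i)=E\{\tau_i^0(\xi_i)\mid x_i\}\in[0,C]$, integration by parts in $\xi_i$ gives
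$$E[y_i\Xi(x)]=E[\xi_i\Xi(x)]=E[\beta_i\,\partial_i\Xi(x)]. \tag{7}$$

*Step 2: normality of $T_0=y^TG_Fy$.* Fix $f$ and drop it from the notation. Put $\tilde G=(\beta_iG_{ij}\beta_j)$ and $\theta_i=\beta_iy_i'$. Because $G$ has zero diagonal, we can apply (7) in two distinct coordinates. Together with (6), this gives
$$E[\omega T_0e^{\mathrm itT_0}]=E\Big[\omega e^{\mathrm itT_0}\Big\{\frac{\mathrm{tr}(\tilde GR)}{\epsilon^4}+\frac{2\mathrm it}{\epsilon^2}a^T\tilde G\nabla T_0-t^2\nabla T_0^T\tilde G\nabla T_0+2\mathrm it\sum_{i,j}G_{ij}^2\theta_i\theta_j\Big\}\Big].$$
Here $\|\tilde G\|\le C\rho$ and $|\nabla T_0|\le4|Gy|$. By (4) and (5), the first three terms contribute at most $C\eta/\epsilon^2$ after taking absolute values and summing over $f$.

The $\theta_i$ are independent and bounded. By (7), $E\theta_i=Ey_i^2\in[\sigma_i^2-2\epsilon^2,\sigma_i^2]$. The matrix $\Lambda=(G_{ij}^2)$ has row sums at most $\rho^2$ and total sum at most $C$. Thus $\|\Lambda\|\le\rho^2$ and $\|\Lambda\|_{HS}+|\Lambda E\theta|\le C\rho$. Lemma A.1, applied to $\theta-E\theta$, gives
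$$E\Big|2\sum_{i,j}(G_F)_{ij}^2\theta_i\theta_j-1\Big|\le C(\eta+\epsilon^2).$$
It follows from (3) that
$$E\left|E(e^{\mathrm itT_0}\mid F)-e^{-t^2/2}\right|\le C(\eta/\epsilon^2+\epsilon^2). \tag{8}$$

*Step 3: comparison of $T$ with $T_0$.* Lemma A.2(a) and (4) give $E\,\mathrm{Var}(T\mid x,F)\le8\epsilon^2E|G_F\xi|^2\le C\epsilon^2$. Moreover,
$$E(T\mid x,F)=T_0+2S_F+\mathrm{tr}(G_FR_F),\qquad S_f=a_f^TG_fy,$$
and $E|\mathrm{tr}(G_FR_F)|\le C\eta$ by (5).

Let $\psi(u)=u/\sqrt{u^2+\epsilon^2}$. Then $|\psi|\le1$, $|\psi'|\le1/\epsilon$ and $|u|\le u\psi(u)+\epsilon$. For fixed $f$, (7) and (6) give
$$E[\omega S\psi(S)]=E\Big[\omega\Big\{\frac{\psi(S)}{\epsilon^2}\sum_{i,j}\beta_jG_{ij}R_{ij}+\psi'(S)\sum_j\beta_j(Ga)_j\partial_jS\Big\}\Big].$$
Since $|\nabla S|\le2|Gy|+2|Ga|$, summing over $f$ yields
$$E[S_F\psi(S_F)]\le C\eta+C\epsilon^{-1}E\big(\rho|a_F||G_Fy|+\rho^2|a_F|^2\big)\le C\eta .$$
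Therefore $E|T-T_0|\le C(\epsilon+\eta)$. With (8) and the choice of $\epsilon$, this proves the theorem for convex rules.

*Comparison rules.* For $\mathcal I\subset\{1,\dots,n\}$, put
$$X_f=2\sum_{i\in\mathcal I,\,j\notin\mathcal I}(G_f)_{ij}\xi_i\xi_j,\qquad v_f=\mathrm{Var}(X_f).$$
Let $\mathcal R$ be a cell of the partition in Lemma A.3, and let $f$ be the value of $F$ on it. On $\mathcal R$ we have $T=X_f+T'(\xi_{\mathcal I})+T''(\xi_{\mathcal I^c})$. Write
$$e^{\mathrm itT'}=(2+\cos tT')+\mathrm i(2+\sin tT')-2(1+\mathrm i),$$
and expand $e^{\mathrm itT''}$ in the same way. Then $1_{\mathcal R}e^{\mathrm it(T'+T'')}dP$ is a linear combination of nine probability measures, with coefficients of modulus at most $CP(\mathcal R)$. Each has density at most $9/P(\mathcal R)$ and makes $\xi_{\mathcal I}$ and $\xi_{\mathcal I^c}$ independent. Lemma A.4 gives
$$\left|E[1_{\mathcal R}(X_f-\mathrm itv_f)e^{\mathrm itT}]\right|\le CP(\mathcal R)(\sqrt{\eta_{\mathcal R}}+\eta_{\mathcal R}),\qquad\eta_{\mathcal R}=\rho\Big\{1+\log\frac9{P(\mathcal R)}\Big\}.$$
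By Lemma A.3, $\sum_{\mathcal R}P(\mathcal R)\eta_{\mathcal R}\le C\eta$. Jensen's inequality then shows that
$$\sum_f\left|E[1_{F=f}(X_f-\mathrm itv_f)e^{\mathrm itT}]\right|\le C\sqrt\eta .$$
Averaging over all $2^n$ sets $\mathcal I$ replaces $X_f$ by $\xi^TG_f\xi/2$ and $v_f$ by $1/2$. Now (3) completes the proof. ∎

**Proof of Theorem 2.2.** Condition on $F$, write $h=h_F$, and label the observations in the selected order. Let $\mathsf C=(c_{ij})$, and let $c$ be its diagonal, viewed as a vector. Expanding the two mean squares gives
$$M=A+B,\qquad B=\frac{\mathsf C-cc^T}{p(n'-1)}.$$
The entries of $A$ lie in $[0,1]$ and its row sums are $c_i\le p$, so $\|A\|\le p$. The matrix $\mathsf C$ is positive semidefinite with trace $n'p$, and $|c|^2\le n'p^2$. Hence $\|B\|_*\le Cp$. Away from the two ends $c_{ij}=(p-|i-j|)_+$, so
$$2\|A\|_{HS}^2=n\,\frac{2p(2p-1)}{3(p-1)}\{1+O(p/n)\},\qquad v_n\asymp np. \tag{9}$$
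Theorem 2.1 therefore applies to $G_F=A/\sqrt{v_n}$ with $\rho=C\rho_n$. By the continuity theorem along subsequences, the conditional distribution function of $\xi^TA\xi/\sqrt{v_n}$ converges uniformly to $\Phi$, in probability.

Next, with $R=B-2MW+W^TMW$,
$$\hat\xi^TM\hat\xi-\delta^TM\delta-\xi^TA\xi=2\delta^TM(I-W)\xi+\xi^TR\xi. \tag{10}$$
By (2), we may restrict attention to values of $F$ for which $\|W\|$ is bounded by a constant. Write $\nu=\nu(W)$ and $\Sigma=\mathrm{diag}(\sigma_i^2)$. The quantity $|\mathrm{tr}(AW\Sigma)|$ is bounded by both $Cp\|W\|_*$ and $Cpn\max|W_{ij}|$. It follows that
$$\|R\|\le Cp,\qquad\|R\|_{HS}\le Cp\sqrt{1+\nu},\qquad|\mathrm{tr}(R\Sigma)|\le Cp(1+\nu).$$
By Lemma A.1, the conditional mean absolute value of (10) is at most
$$Cp\{|\delta|\sqrt{1+h}+1+\nu+h\}=o_p(\sqrt{np}).$$

For the variance estimator, let $q(u)=2\sum A_{ij}^2u_iu_j/v_n$. The matrix of $q$ has zero diagonal, operator norm at most $C/n$, and Hilbert–Schmidt norm at most $C/\sqrt n$. In particular,
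$$|q(u)-q(u')|\le C|u-u'|(|u|+|u'|)/n. \tag{11}$$
Lemma A.1 gives $|W\xi|^2=O_p(1+\nu+h)=o_p(\sqrt n)$. Hence $\sum(\hat\xi_i-\xi_i)^4=o_p(n)$, and so $\sum(\hat\xi_i^2-\xi_i^2)^2=o_p(n)$.

Put $u_i=\min(\xi_i^2,L)$. Both $n^{-1}\sum E(\xi_i^2-u_i)^2$ and $n^{-1}\sum(\sigma_i^2-Eu_i)^2$ tend to zero as $L\to\infty$, uniformly in $n$. For fixed $L$, Lemma A.1 gives $q(u)-q(Eu)\stackrel p\to0$, using only $\kappa=o(n)$. Since $q(\sigma_1^2,\dots,\sigma_n^2)=1$, (11) shows that $\hat v_n/v_n\stackrel p\to1$. As $|b_n|\le C\rho_n|\delta|^2$, part (b) follows. Part (a) follows from (b) and $\sum\delta_i^4\le|\delta|^4$.

For (c), we claim that every monotone vector $u$ satisfies
$$\Big|u^TMu-p\sum_i(u_i-\bar u)^2\Big|\le Cp^2\|u\|_\infty^2. \tag{12}$$
The mean squares are unchanged by adding a constant, so assume $\bar u=0$. We have
$$u^TAu=\sum_ic_iu_i^2-\sum_{i<j}A_{ij}(u_i-u_j)^2 .$$
Here $\sum(p-c_i)=p(p-1)$, and monotonicity gives $\sum_i(u_{i+l}-u_i)^2\le4l\|u\|_\infty^2$ for $l<p$. Also $|c^Tu|\le p^2\|u\|_\infty$ and $u^T\mathsf Cu\le n'p^2\|u\|_\infty^2$. These bounds prove (12).

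Now truncate the vector $u$ in (c) at $\pm\|\delta\|_\infty$. This preserves monotonicity and does not increase $|u-\delta|$. Part (c) follows from (12), (9) and $\|M\|\le Cp$. ∎

**Proof of Theorem 2.3.** Let $u_i=\mathbf Z_i^T\mathbf C$ and $e=u/|u|$. Decompose each covariate column along $Y$ and orthogonally to it. With independent standard normal $N_j$, we get
$$u^TY/|Y|=\sum_{j\le s}|N_j|,\qquad|u|^2=\Big(\sum_{j\le s}|N_j|\Big)^2+s\chi^2_{n-1}.$$
Since $s\to\infty$ and $s=O(\sqrt n)$, it follows that $(e^TY)^2=(2s/\pi)\{1+o_p(1)\}$.

The joint law of $(Y,e)$ is invariant under orthogonal transformations. Thus $e$ is uniform on the sphere. Given $(e,e^TY,|Y|)$, the direction of $Y-(e^TY)e$ is uniform in $e^\perp$. We can therefore realize $Y$ as
$$Y=(e^TY)e+\beta\{g-(e^Tg)e\}=\alpha e+\beta g,$$
where $g$ is independent of $e$, $\beta\stackrel p\to1$, and $\alpha^2=(2s/\pi)\{1+o_p(1)\}$.

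The matrix $M$ is determined by $e$. By (12) and $\|e\|_\infty^2=O_p(\log n/n)$, we have $e^TMe=p\{1+o_p(1)\}$. The cross term satisfies $\alpha e^TMg=O_p(p\sqrt s)=o_p(\sqrt{np})$. The preceding proof with a constant rule gives $g^TMg/\sqrt{v_n}\stackrel d\to N(0,1)$. It also gives $\hat v_n/v_n\stackrel p\to1$, because $W=0$, $\delta=0$ and $\kappa=o(n)$. Hence $z-2sp/(\pi\sqrt{v_n})\stackrel d\to N(0,1)$, and (9) identifies the shift. ∎

**Proof of Corollary 3.1.** Let $\psi(u)=1_{u\le\alpha'}/\lceil ud/\alpha'\rceil$ for $u>0$. If group $\ell$ is one of $k$ selected groups, then $1/k\le\psi(\pi_\ell)$. Thus $\mathrm{FDP}\le\sum_{\ell\in\mathcal N}\psi(\pi_\ell)$. The function $\psi$ is nonincreasing, takes values in $[0,1]$, and has integral $\alpha/d$. Consequently
$$E(\mathrm{FDP}\mid F)\le\alpha|\mathcal N|/d+\sum_{\ell\in\mathcal N}\sup_t|P(z_\ell\le t\mid F)-\Phi(t)|.$$
The proof of Theorem 2.2(a) is conditional on $F$, so it applies on each event $\{\ell\in\mathcal N\}$. The last sum is therefore $o_p(1)$, and it is bounded by $d$. ∎

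**Lemma A.1.** *Let $\zeta$ have independent centered coordinates with $E\exp(\zeta_i^2/K)\le2$. Let $Q$ be a probability measure with density at most $e^h$ with respect to the law of $\zeta$.*

*(a) If $\mathsf N$ is a seminorm with $\mathsf N(x)\le L|x|$, then*
$$\{E_Q\mathsf N(\zeta)^4\}^{1/2}\le C\{E\mathsf N(g)^2+L^2(1+h)\}.$$
*In particular, $E_Q(c^T\zeta)^2\le C|c|^2(1+h)$ and $|E_Q\zeta|^2\le C(1+h)$.*

*(b) For every matrix $R$,*
$$E_Q|\zeta^TR\zeta-E\zeta^TR\zeta|\le C\{\|R\|_{HS}\sqrt{1+h}+\|R\|(1+h)\}.$$

*Proof.* By Talagrand's comparison inequality (Vershynin, 2018, Section 8.6), the event $\mathsf N(\zeta)>C\{E\mathsf N(g)+L\sqrt u\}$ has probability at most $2e^{-u}$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), so does the event $|\zeta^TR\zeta-E\zeta^TR\zeta|>C(\|R\|_{HS}\sqrt u+\|R\|u)$. Under $Q$ these probabilities are at most $\min(1,2e^{h-u})$. Integrate over $u$. ∎

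**Lemma A.2.** *Let $w$ have law $\mu$ with density proportional to $\exp\{-\sum U_i(w_i)\}$, where $U_i\in C^2$ and $\frac12\le U_i''\le\frac32$. Let $F$ label the cell containing $w$ in a countable partition of $\mathbb R^n$ into convex sets.*

*(a) For every polynomial $u$, $\mathrm{Var}(u\mid F)\le2E(|\nabla u|^2\mid F)$.*

*(b) There are positive semidefinite matrices $\Gamma_f$ such that $\mathrm{Cov}(w\mid F=f)+\Gamma_f$ is diagonal and, for a universal $C$,*
$$E\{|E(w\mid F)-Ew|^2+\mathrm{tr}\,\Gamma_F\}\le C\{1+H(F)\}.$$

*Proof.* Let $\bar w_i=Ew_i$ and $\tau_i(u)=e^{U_i(u)}\int_u^\infty(t-\bar w_i)e^{-U_i(t)}dt$. Then
$$U_i''\tau_i+U_i'\tau_i'-\tau_i''=1,\qquad E_\mu\tau_i=\mathrm{Var}(w_i). \tag{13}$$
The functions $\tau_i,\tau_i',\tau_i''$ are universally bounded. To see this, translate so that $U_i'(0)=0$, which makes $|\bar w_i|\le C$. For $u\ge0$,
$$\tau_i(u)=\int_0^\infty(u+t-\bar w_i)e^{-\{U_i(u+t)-U_i(u)\}}dt .$$
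The expression in braces is at least $ut/2+t^2/4$. Its first two derivatives in $u$ are bounded by $3t/2$ and $1$. So all three functions are bounded by $C\int_0^\infty(1+u+t)(1+t^2)e^{-ut/2-t^2/4}dt\le C$. The case $u\le0$ is symmetric.

Let $\Psi\ge0$ be smooth and convex. Until (17), moments refer to the probability measure $\tilde\mu\propto e^{-\Psi}\mu$. Put
$$\mathcal L=\Delta-\nabla\Big(\sum_iU_i+\Psi\Big)\cdot\nabla,\qquad\|\phi\|_i^2=E(|\nabla\phi|^2+U_i''\phi^2).$$
For $\chi\in C_c^\infty$, Bochner's identity and $\nabla^2\Psi\succeq0$ give $E(\mathcal L\chi)^2\ge\sum_i\|\partial_i\chi\|_i^2$. The functions $\mathcal L\chi$ are dense among the centered functions in $L^2(\tilde\mu)$ (Cordero-Erausquin, Fradelizi and Maurey, 2004). Hence, for $u\in C^1$ with $u,\nabla u\in L^2(\tilde\mu)$,
$$\mathrm{Var}(u)=\sup_\chi\{2E\nabla u\cdot\nabla\chi-E(\mathcal L\chi)^2\}\le\sum_i\sup_{\phi\in C_c^\infty}\{2E(\phi\,\partial_iu)-\|\phi\|_i^2\}. \tag{14}$$
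Dropping $|\nabla\phi|^2$ gives the Brascamp–Lieb inequality $\mathrm{Var}(u)\le\sum_iE\{(\partial_iu)^2/U_i''\}\le2E|\nabla u|^2$. Thus the bilinear form
$$\mathcal B(u,\tilde u)=\sum_iE(\partial_iu\,\partial_i\tilde u/U_i'')-\mathrm{Cov}(u,\tilde u)$$
is positive semidefinite. Set $e_i=EU_i'$ and $q_i=\mathcal B(U_i',U_i')=E\{U_i''-(U_i')^2\}+e_i^2$. Since $\mathcal B(U_i',u)=E(\partial_iu-U_i'u)+e_iEu$, the Cauchy–Schwarz inequality for $\mathcal B$ gives
$$|E(\partial_iu-U_i'u)|\le(2q_iE|\nabla u|^2)^{1/2}+|e_i||Eu|. \tag{15}$$

For $\phi\in C_c^\infty$, write $\phi=\tau_i(w_i)+\psi$. Let $k_i=2\tau_i-(\tau_i')^2-U_i''\tau_i^2$. Expanding and using (13),
$$2E\phi-\|\phi\|_i^2=Ek_i-2E\{\partial_i(\tau_i'\psi)-U_i'\tau_i'\psi\}-\|\psi\|_i^2 .$$
By (15) and the bounds on $\tau_i'$ and $\tau_i''$, the middle term is at most $C(q_i+e_i^2)^{1/2}\|\psi\|_i$ in absolute value. So, for a universal $C_0$,
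$$2E\phi-\|\phi\|_i^2\le D_i:=E\big[k_i+C_0\{U_i''-(U_i')^2\}\big]+2C_0(EU_i')^2. \tag{16}$$
Applying (14) to linear functions now gives
$$\mathrm{Cov}(w)\preceq\mathrm{diag}(D_1,\dots,D_n). \tag{17}$$

For a cell of positive probability, take $\Psi$ to be $l$ times the distance to the cell, mollified at radius $1/l$, and let $l\to\infty$. The boundary of a convex set is null, so moments of functions of polynomial growth converge to conditional moments on the cell. This proves (a). It also proves (17) given $F=f$, with $D_i(f)$ defined by the conditional moments in (16).

Put $\Gamma_f=\mathrm{diag}\,D_i(f)-\mathrm{Cov}(w\mid F=f)\succeq0$. Multiplying (13) by $\tau_i$ and integrating by parts under $\mu$ shows that $E_\mu k_i=\mathrm{Var}_\mu(w_i)$. Also $E_\mu\{U_i''-(U_i')^2\}=0$. By the law of total variance, with $U'=(U_i'(w_i))_{i\le n}$,
$$E\,\mathrm{tr}\,\Gamma_F=E|E(w\mid F)-Ew|^2+2C_0E|E(U'\mid F)|^2 .$$
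Both $w-Ew$ and $U'$ have independent centered coordinates that are sub-Gaussian with a universal constant. Lemma A.1(a) bounds each term by $C\{1+H(F)\}$. ∎

**Lemma A.3.** *Let $F$ be a comparison rule of complexity $\kappa$, and let the $\xi_i$ be independent. For every $\mathcal I$ there is a countable partition of $\mathbb R^n$, up to a null set, into product sets $\mathcal R'\times\mathcal R''\subset\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal I^c}$, on each of which $F$ is constant. Its entropy is at most $8\kappa$.*

*Proof.* We answer the questions by a two-party protocol of a kind familiar in communication complexity. Each revealed bit depends on only one of $\xi_{\mathcal I}$ and $\xi_{\mathcal I^c}$, so the bits revealed so far always define a product set.

Given these bits, the current question is whether $a+b>0$, where the partial sums $a$ and $b$ over $\mathcal I$ and $\mathcal I^c$ are independent. Let $a_0,b_0$ be their conditional medians. If $a_0+b_0>0$, reveal whether $a\ge a_0$ and whether $b\ge b_0$. Otherwise reveal whether $a\le a_0$ and whether $b\le b_0$. With conditional probability at least $1/4$ both answers are yes, which settles the question. If not, repeat with the new medians.

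Each question takes at most eight bits on average. The final bit strings are prefix-free, so their entropy is at most their expected length. ∎

**Lemma A.4.** *Assume (A1), and let $G$ be a matrix as in Theorem 2.1. Put $X=2\sum_{i\in\mathcal I,j\notin\mathcal I}G_{ij}\xi_i\xi_j$ and $v=\mathrm{Var}(X)\le1$. Let $Q$ have density at most $e^h$ with respect to the law of $\xi$, and let $\xi_{\mathcal I}$ and $\xi_{\mathcal I^c}$ be independent under $Q$. Then, with $\eta=\rho(1+h)$ and $|t|\le t_0$,*
$$\left|E_Q[(X-\mathrm itv)e^{\mathrm itX}]\right|\le C(\sqrt\eta+\eta).$$

*Proof.* Write $X=\sum_{i\in\mathcal I}w_i\xi_i$, where $w_i=2\sum_{j\notin\mathcal I}G_{ij}\xi_j$. Let $P_i$ be the original law of $\xi_i$. Let $Q_i$ be its conditional law under $Q$ given the earlier coordinates in $\mathcal I$, with mean $a_i$ and relative entropy $h_i$ with respect to $P_i$. The chain rule gives $E_Q\sum h_i\le h$. The entropy inequality $\int\phi\,dQ_i\le h_i+\log\int e^\phi dP_i$ and (A1) give
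$$a_i^2\le Ch_i,\qquad\Big|\int\phi\,d(Q_i-P_i)\Big|\le C(\sqrt{h_i}+h_i)\quad\text{whenever }|\phi(u)|\le u^2. \tag{18}$$

Decompose $X=X_0+a^Tw$, where $X_0=\sum w_i(\xi_i-a_i)$. Since $a$ is independent of $\xi_{\mathcal I^c}$, Lemma A.1(a) gives
$$E_Q(a^Tw)^2\le C\rho^2(1+h)E_Q|a|^2\le C\eta^2. \tag{19}$$
The same lemma gives $E_Q|w|^2\le C(1+\eta^2)$ and $E_Qw_i^2\le C\rho^2(1+h)$. Given $w$, the sum $X_0$ is a martingale. Hence, by (18),
$$E_QX_0^2\le C\sum_iE_Qw_i^2\,(1+E_Qh_i)\le C(1+\eta^2).$$
Thus $E_QX^2\le C(1+\eta^2)$, which proves the lemma when $\eta\ge1$.

Assume now that $\eta<1$. The squared row norms of $G$ are at most $\rho^2$ and have bounded sum. Lemma A.1(a) for the seminorm $\|w\|_4$, and Lemma A.1(b), give
$$(E_Q\|w\|_4^4)^{1/2}\le C\rho,\qquad E_Q\Big|\sum_i\sigma_i^2w_i^2-v\Big|\le C\eta. \tag{20}$$
For $\phi(u)=e^{\mathrm i\lambda u}-1-\mathrm i\lambda u$, we have $|\phi(u)|\le\lambda^2u^2/2$ and $|\phi(u-a_i)-\phi(u)|\le\lambda^2|a_i|(|u|+|a_i|)$. By (18),
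$$\Big|\int e^{\mathrm i\lambda(u-a_i)}dQ_i(u)-\int e^{\mathrm i\lambda u}dP_i(u)\Big|\le C\lambda^2(\sqrt{h_i}+h_i).$$
Given $w$, replace the variables $\xi_i-a_i$ in $X_0$ by independent draws from $P_i$, one at a time, starting with the last. This changes the characteristic function by at most
$$C\sum_iw_i^2E_Q(\sqrt{h_i}+h_i)\le C\|w\|_4^2(\sqrt h+h).$$
By Taylor expansion, the resulting characteristic function differs from $\exp(-t^2\sum\sigma_i^2w_i^2/2)$ by at most $C\sum|w_i|^3\le C|w|\|w\|_4^2$.

Together with (19) and (20), these bounds show that $\Delta(t)=E_Qe^{\mathrm itX}-e^{-t^2v/2}$ satisfies $|\Delta(t)|\le C\eta$ for $|t|\le t_0+1$. Also $|\Delta''|\le E_QX^2+v\le C$. A Taylor expansion with step $\sqrt\eta$ therefore gives $|\Delta'(t)|\le C\sqrt\eta$ for $|t|\le t_0$. The lemma follows from the identity $\mathrm iE_Q[(X-\mathrm itv)e^{\mathrm itX}]=\Delta'(t)+tv\Delta(t)$. ∎
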